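\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\proj}{\mathrm{Proj}}
\newcommand{\Kmv}{K^{\mathrm{mv}}}
\newcommand{\Kmm}{K^{\mathrm{mmv}}}
\newcommand{\LE}{\Lambda^{\mathrm E}}
\newcommand{\QE}{\Q^{\mathrm E}}

\begin{document}

\title{Monotone mean--variance investment-reinsurance under the Cram\'er--Lundberg model with late-reported claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares the monotone mean--variance (MMV) and mean--variance (MV) criteria for an insurer (she) whose claims may be reported late. Claims are bounded, delays are independent of claim sizes, and the interest rate is zero. She may choose any nonnegative retention and trade, under a convex cone constraint, in a Brownian market with bounded random coefficients. Without delays the two criteria are known to agree. We show that an arbitrarily small fraction of late claims separates them exponentially. For a fixed horizon $T$ and any fixed nonzero delay law, the optimal MV gain grows at most polynomially in the claim intensity $\lambda$, whereas the optimal MMV gain is $\exp(\lambda IT+o(\lambda))$ for an explicit entropy rate $I$. The worst-case claim law converges to an Esscher transform.

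Two further results hold when the constrained market price of risk has constant norm $\beta$. If the delay tail decays more slowly than every exponential, the long-run growth rates of the MV and MMV gains are $\beta^2$ and $\max\{\beta^2,\beta^2/2+\lambda I\}$. For every nonzero delay law, the two problems have the same value if and only if $\beta=0$ and $T$ does not exceed the first zero of the solution to an explicit delay equation.
\end{abstract}

\section{Introduction}

The mean--variance (MV) functional can rank a payoff below a smaller one. Maccheroni et al.~\cite{MMRT} removed this defect by passing to the least monotone functional above it, the monotone mean--variance (MMV) functional. Much subsequent work asks whether the correction changes any decision. In diffusion models it does not: see Trybu{\l}a and Zawisza~\cite{TZ} for a factor model, and Hu, Shi and Xu~\cite{HSX} for random coefficients and cone constraints. Strub and Li~\cite{SL} and Du and Strub~\cite{DS} traced the agreement to the continuity of prices.

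When prices jump, wealth may overshoot the MV target and the criteria can differ. This is studied by \v{C}ern\'y~\cite{Ce}, Li, Liang and Pang~\cite{LLP1,LLP2}, and \v{C}ern\'y, Ruf and Schweizer~\cite{CRS}. Insurance claims only push wealth down. Accordingly, the criteria agree in the Cram\'er--Lundberg model. Li, Guo and Tian~\cite{LGT} treated deterministic coefficients, and Shi and Xu~\cite{SX1,SX2} proved the agreement for random coefficients and convex cone constraints.

These insurance models let the insurer see every claim when it occurs. A real insurer also carries claims that are incurred but not reported, so she does not know her own wealth. We add this feature to the model of~\cite{SX1}, using the marked Poisson description of Norberg~\cite{No}. Claims are bounded and arrive at rate $\lambda$, each is reported after an independent delay $D$, and the interest rate is zero. Both optimal values then have the form $x_0+(K-1)/(2\theta)$, where $x_0$ is the riskless outcome and $\theta$ is the risk aversion. Write $\Kmv$ and $\Kmm$ for the two constants. If $D=0$ and the constrained market price of risk has constant norm $\beta$, then~\cite{SX1} gives
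\begin{equation}\label{nodelay}
\Kmv=\Kmm=e^{(\beta^2+\lambda k)T},
\end{equation}
where $\lambda k$ is the squared Sharpe ratio of underwriting. Delays change this as follows. The constant $I\in(0,k/2)$ is defined in \eqref{kI}.

\begin{enumerate}
\item \emph{Large portfolios} (Theorem~\ref{large}). Allow bounded random coefficients, and fix $T$ and any delay law with $\PP(D>0)>0$. As $\lambda\to\infty$, $\Kmv$ grows at most polynomially, while $\log\Kmm=\lambda IT+o(\lambda)$. The exponent does not depend on how rare or how short the delays are. The worst-case claim law tends to an exponential tilt of the physical law, whereas in the setting of \eqref{nodelay} it is a linear tilt.

\item \emph{Long horizons} (Theorem~\ref{long}). Suppose that $\beta$ is constant and $\log\PP(D>T)=o(T)$, as for Pareto or lognormal delays. Then
\[
\frac1T\log\Kmv\to\beta^2,\qquad
\frac1T\log\Kmm\to\max\Bigl\{\beta^2,\ \frac{\beta^2}2+\lambda I\Bigr\}.
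\]
Thus the contributions of investment and underwriting no longer add up, and the two rates differ exactly when $\lambda I>\beta^2/2$.

\item \emph{Exact agreement} (Theorem~\ref{threshold}). Suppose that $\beta$ is constant and $\PP(D>0)>0$. The two values agree if and only if $\beta=0$ and $T\le T^*$, where $T^*$ is determined by a deterministic delay equation. In that case we give the common optimal strategy.
\end{enumerate}

The main difficulty is the upper bound on $\Kmm$. The stocks and almost all claims may be observed at once, so the insurer can still react to almost everything. We show that the few hidden claims force her to hold a buffer proportional to her largest past exposure. A submartingale built from this high-water mark then limits what any strategy can achieve.

Delays have been studied for other criteria. Quadratic control with delay and multiplicative noise is treated by Zhang et al.~\cite{ZLXF} and by Lefebvre and Miller~\cite{LM}, who consider Markowitz portfolios with execution delay. Bank and Dolinsky~\cite{BD} and Dolinsky~\cite{Do} study exponential utility with delayed price information, and~\cite{Do} finds that a delay changes the long-run order of growth. In reinsurance, models ``with delay'' usually describe a memory term in the wealth dynamics, as in Shen and Zeng~\cite{SZ}. To our knowledge, the MMV and MV problems have not been compared under reporting delays.

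We proceed as follows. Section~\ref{sec:model} sets up the model and the two problems. Section~\ref{sec:ric} introduces a Riccati equation and estimates the MV value. Section~\ref{sec:mmv} estimates the MMV value. Section~\ref{sec:link} proves the three comparison theorems, and Section~\ref{sec:end} concludes.

\section{Problem formulation}\label{sec:model}

A prime on a vector or matrix denotes transposition, $\mathcal E$ is the stochastic exponential, and $\proj_A$ is the projection onto a closed convex set $A$. The constant $C$ may change from line to line.

\subsection{The insurance and financial model}

Fix $T>0$. A complete probability space $(\Omega,\F,\PP)$ carries an $n$-dimensional Brownian motion $W$ and an independent Poisson random measure $\gamma$ on $(0,T]\times(0,\infty)\times[0,\infty)$ with intensity $\lambda\dd t\,\nu(\mathrm dy)H(\mathrm du)$. Here $\nu$ and $H$ are probability laws, and $\nu$ is carried by a bounded interval $(0,\bar y]$. A point $(t_i,Y_i,D_i)$ of $\gamma$ is a claim of size $Y_i$ that occurs at $t_i$ and is reported at $t_i+D_i$. We write $Y$ and $D$ for generic variables with laws $\nu$ and $H$, and put $b_Y=\E[Y]$ and $\sigma_Y^2=\E[Y^2]$.

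The insurer's information $\mathbb F=(\F_s)_{s\ge0}$ is the augmented filtration generated by $W$ and the points with $t_i+D_i\le s$. It is contained in the \emph{occurrence filtration}, which is generated by $W$ and the points with $t_i\le s$. Let $\Gamma$ be the image of $\gamma$ under $(t,y,u)\mapsto(t+u,y,u)$. It is an $\mathbb F$-Poisson random measure, with compensated version
\[
\tilde\Gamma(\mathrm ds,\mathrm dy,\mathrm du)=\Gamma(\mathrm ds,\mathrm dy,\mathrm du)-\lambda\mathbf 1_{\{0<s-u\le T\}}\dd s\,\nu(\mathrm dy)H(\mathrm du).
\]

The interest rate is zero. There are $m\le n$ stocks, whose return vector $\mu$ and volatility matrix $\sigma$ are bounded and $\mathbb F$-predictable, with $\sigma\sigma'$ uniformly positive definite. The amounts $\pi$ held in the stocks must lie in a closed convex cone $\Pi\subseteq\R^m$. Set
\[
\phi=\sigma'(\sigma\sigma')^{-1}\mu,\qquad \bar\phi=\proj_{\sigma'\Pi}\phi,\qquad \bar\pi=(\sigma\sigma')^{-1}\sigma\bar\phi\in\Pi .
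\]
We call $\bar\phi$ the constrained market price of risk. It satisfies
\begin{equation}\label{proj}
\sigma'\bar\pi=\bar\phi,\qquad \bar\phi'\phi=|\bar\phi|^2,\qquad \pi'\sigma\phi\le\pi'\sigma\bar\phi\quad\text{for all }\pi\in\Pi .
\end{equation}
Fix nonnegative constants with $\beta_-\le|\bar\phi|\le\beta_+\le\beta_0$ and $|\phi|\le\beta_0$.

The insurer and the reinsurer use safety loadings $\eta$ and $\eta_r$, with $\eta_r\ge\eta>0$. The retention $q_t\ge0$ applies to claims that occur at time $t$, whenever they are reported. Values above one represent new business. The admissible set $\cU$ consists of the $\mathbb F$-predictable pairs $(\pi,q)$ with values in $\Pi\times\R_+$ and $\E\int_0^T(|\pi|^2+q^2)\dd t<\infty$. Strategies are set to zero outside $(0,T]$. With initial capital $x$, put
\[
p=(1+\eta_r)b_Y,\qquad b=\lambda\eta_rb_Y,\qquad x_0=x+\lambda b_Y(\eta-\eta_r)T .
\]
After all claims have been settled, the insurer's wealth is $X^{\pi,q}=x_0+G^{\pi,q}$, where
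\begin{equation}\label{gain}
G^{\pi,q}=\int_0^T\pi'\sigma(\phi\dd t+\mathrm dW)+\lambda p\int_0^Tq_t\dd t-\sum_iq_{t_i}Y_i .
\end{equation}
For $D=0$ this is the model of~\cite{SX1} with zero interest.

Two constants will measure the value of underwriting:
\begin{equation}\label{kI}
k=\frac{\eta_r^2b_Y^2}{\sigma_Y^2},\qquad I=\max_{z\ge0}\bigl\{pz-\E[e^{zY}-1]\bigr\}.
\end{equation}
The maximizer $z^*>0$ solves $\E[Ye^{z^*Y}]=p$. Since $e^x>1+x+x^2/2$ for $x>0$, we have $0<I<k/2$. The Esscher measure $\QE$ has density
\begin{equation}\label{esscher}
\LE=\exp\Bigl(z^*\sum_iY_i-\lambda T\,\E[e^{z^*Y}-1]\Bigr)=\exp\bigl(\lambda IT-G^{0,z^*}\bigr).
\end{equation}
Under $\QE$, the measure $\gamma$ is Poisson with intensity $\lambda e^{z^*y}\dd t\,\nu(\mathrm dy)H(\mathrm du)$.

\subsection{The monotone and classical mean--variance problems}

Let $\theta>0$ and $\mathcal D=\{\Lambda\in L^2:\Lambda\ge0,\ \E\Lambda=1\}$. The MMV and MV problems are
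\begin{gather}
\sup_{(\pi,q)\in\cU}\ \inf_{\Lambda\in\mathcal D}\ \E\Bigl[\Lambda X^{\pi,q}+\frac{\Lambda^2-1}{2\theta}\Bigr],\label{MMV}\\
\sup_{(\pi,q)\in\cU}\Bigl\{\E[X^{\pi,q}]-\frac\theta2\mathrm{Var}(X^{\pi,q})\Bigr\}.\label{MV}
\end{gather}
Define $\Kmv\le\Kmm$ by
\begin{equation}\label{K}
\frac1{\Kmm}=\inf_{\cU}\E\bigl[((1-G^{\pi,q})^+)^2\bigr],\qquad
\frac1{\Kmv}=\inf_{\cU}\E\bigl[(1-G^{\pi,q})^2\bigr],
\end{equation}
and let $\mathcal M=\{\Lambda\in\mathcal D:\E[\Lambda G^{\pi,q}]\le0\text{ for all }(\pi,q)\in\cU\}$. The next reduction is known (see~\cite{Ce,CRS}); we include its short proof.

\begin{lemma}\label{reduction}
Both constants in \eqref{K} are finite. With $K=\Kmm$ or $K=\Kmv$, the value of \eqref{MMV} or \eqref{MV} is $x_0+(K-1)/(2\theta)$. A strategy is optimal if and only if it is $K/\theta$ times a minimizer of the corresponding problem in \eqref{K}. Moreover $\Kmm=\min_{\mathcal M}\E[\Lambda^2]$, and the minimizer $\Lambda^*$ is unique.
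\end{lemma}

\begin{proof}
By Girsanov's theorem in the occurrence filtration, $\mathcal E(-\int\phi'\mathrm dW)_T\LE\in\mathcal M$. Every $\Lambda\in\mathcal M$ satisfies $1\le\E[\Lambda(1-G^{\pi,q})^+]$, so $\Kmm\le\E[\Lambda^2]<\infty$.

For $G\in L^2$, $\zeta\in\R$ and $\Lambda\in\mathcal D$,
\[
\E\Bigl[\Lambda G+\frac{\Lambda^2}{2\theta}\Bigr]\ge\zeta-\frac\theta2\E[((\zeta-G)^+)^2].
\]
Equality holds for $\Lambda=\theta(\zeta-G)^+$, with $\zeta$ chosen so that this has mean one. Hence the MMV objective equals
\[
x_0-\frac1{2\theta}+\max_\zeta\Bigl\{\zeta-\frac\theta2\E[((\zeta-G^{\pi,q})^+)^2]\Bigr\}.
\]
The MV objective has the same form without the positive part. For $\zeta\le0$ the expression in braces is nonpositive. For $\zeta>0$ its supremum over the cone $\cU$ is $\zeta-\theta\zeta^2/(2K)$, which is largest only at $\zeta=K/\theta$. This gives the values and the optimal strategies.

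Let $\mathcal C$ be the $L^2$-closure of $\{G^{\pi,q}-\xi:(\pi,q)\in\cU,\ \xi\in L^2_+\}$. The squared distance from $1$ to $\mathcal C$ is $1/\Kmm$. By Moreau's decomposition, the projection $\xi^*$ of $1$ onto the polar cone satisfies $\E[\xi^*]=\E[(\xi^*)^2]=1/\Kmm$. Thus $\Lambda^*=\Kmm\xi^*$ lies in $\mathcal M$ and has second moment $\Kmm$. Strict convexity gives uniqueness.
\end{proof}

If the supremum and infimum in \eqref{MMV} are exchanged, the inner supremum is infinite outside $\mathcal M$, so $\Lambda^*$ is the unique minimizer. We therefore call $\Q^*=\Lambda^*\cdot\PP$ the \emph{worst-case measure}.

\section{Optimal candidate: a Riccati equation with an advanced argument}\label{sec:ric}

For a square integrable predictable pair $(\pi,q)$, define for $s\in[0,\infty]$
\begin{equation}\label{U}
U_s=U_0-\int_0^s(\pi'\sigma\phi+bq)\dd t-\int_0^s\pi'\sigma\dd W+\int_0^s\!\!\iint q_{t-u}\,y\,\tilde\Gamma(\mathrm dt,\mathrm dy,\mathrm du).
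\end{equation}
Then $U_\infty=U_0-G^{\pi,q}$. Unless stated otherwise, $U_0=1$. The reserve for unreported claims is
\[
R_s=\lambda b_Y\int_0^sq_t\,\PP(D>s-t)\dd t ,
\]
and
\begin{equation}\label{book}
U_s-R_s=1-\int_0^s\pi'\sigma(\phi\dd t+\mathrm dW)-\lambda p\int_0^sq_t\dd t+\sum_{t_i+D_i\le s}q_{t_i}Y_i .
\end{equation}
So $U$ is the amount by which the observed gain, net of the reserve, falls short of the target $1$.

Exposure taken at time $t$ produces noise at time $t+D$. For a parameter $\beta\ge0$, this suggests the equation
\begin{equation}\label{ric}
\dot P(t)=\beta^2P(t)+\lambda k\frac{P(t)^2}{\bar P(t)}\ \text{ on }[0,T],\qquad P=1\text{ on }[T,\infty),\qquad \bar P(t):=\E[P(t+D)].
\end{equation}
Put
\[
g(t)=\frac{bP(t)}{\lambda\sigma_Y^2\bar P(t)},\qquad\text{so that}\qquad \dot P=(\beta^2+bg)P\ \text{ on }[0,T].
\]

\begin{lemma}\label{riccati}
Equation \eqref{ric} has a unique positive continuous solution, and this solution is nondecreasing. For every square integrable predictable $(\pi,q)$ and every constant $U_0$,
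\begin{equation}\label{square}
\E[U_\infty^2]=P(0)U_0^2+\E\int_0^T\Bigl\{P\bigl(|\sigma'\pi|^2-2U\pi'\sigma\phi+\beta^2U^2\bigr)+\lambda\sigma_Y^2\bar P\,(q-gU)^2\Bigr\}\dd t .
\end{equation}
\end{lemma}

\begin{proof}
A positive solution is nondecreasing, so $P\le\bar P$. Therefore $\ell=\log P$ solves
\[
\dot\ell(t)=\beta^2+\lambda k\min\bigl\{1,\ e^{\ell(t)}/\E[e^{\ell(t+D)}]\bigr\},\qquad \ell=0\text{ on }[T,\infty).
\]
The right-hand side is bounded, and Lipschitz in $\ell$ for the supremum norm on $[t,\infty)$. Picard iteration gives a unique solution. It is nondecreasing, so the minimum equals its second entry and $e^\ell$ solves \eqref{ric}.

Apply It\^o's formula to $PU^2$, noting that $\sup_s|U_s|\in L^2$. By Fubini's theorem, the squared jumps contribute
\[
\lambda\sigma_Y^2\,\E\int_0^\infty P(s)\int q_{s-u}^2H(\mathrm du)\dd s=\lambda\sigma_Y^2\,\E\int_0^T\bar P(t)q_t^2\dd t .
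\]
Completing the square in $q$ gives \eqref{square}.
\end{proof}

If $|\bar\phi|\equiv\beta$, the integrand in \eqref{square} vanishes for the candidate
\begin{equation}\label{candidate}
\pi_t=U_{t-}\bar\pi_t,\qquad q_t=g(t)U_{t-}.
\end{equation}
With delays, $U$ may become negative, so this candidate need not be admissible. We return to it in Section~\ref{sec:exact}. First we draw two consequences of \eqref{square} for general coefficients. For an integer $J\ge1$, write
\[
\alpha_J=\PP(D>T/J).
\]

\begin{lemma}\label{mvbounds}
We have $\Kmv\ge\max\{e^{\beta_-^2T},\,1+\lambda kT\}$. If $\alpha_J>0$, respectively $\alpha_1>0$, then
\begin{equation}\label{mvupper}
\Kmv\le e^{\beta_0^2T}\Bigl(1+\frac{\lambda kT}{J\alpha_J}\Bigr)^J,\qquad
\Kmv\le e^{\beta_+^2T}\Bigl(1+\sqrt{\lambda kT/\alpha_1}\Bigr)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The strategy $\pi=U\bar\pi$, $q=0$ has $U>0$ and
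$U_T^2=\mathcal E(-2\int\bar\phi'\mathrm dW)_T\exp(-\int_0^T|\bar\phi|^2\dd t)$.
With $\pi=0$, the best constant $q$ gives $\E[U_\infty^2]=1/(1+\lambda kT)$. These two strategies prove the lower bound.

Take $\beta=\beta_0$ in \eqref{square}. The integrand is nonnegative, so $\Kmv\le1/P(0)$. Let $h=T/J$. For $t\in[jh,(j+1)h]$ we have $\bar P(t)\ge\alpha_JP((j+1)h)$. Integrating $-\frac{\mathrm d}{\mathrm dt}(1/P)=\beta_0^2/P+\lambda k/\bar P$ gives
\[
\frac1{P(jh)}\le e^{\beta_0^2h}\Bigl(1+\frac{\lambda kh}{\alpha_J}\Bigr)\frac1{P((j+1)h)},
\]
and the first upper bound follows.

For the second, let $\Lambda=\mathcal E(-\int\bar\phi'\mathrm dW)$, so that $\E[\Lambda_t^2]\le e^{\beta_+^2T}$. Let $(\pi,q)\in\cU$ and $\|q\|^2=\E\int_0^Tq^2\dd t$. By It\^o's formula and \eqref{proj},
\[
1\le\E[\Lambda_TU_T]+b\,\E\int_0^T\Lambda q\dd t\le e^{\beta_+^2T/2}\bigl(\E[U_T^2]^{1/2}+b\sqrt T\,\|q\|\bigr).
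\]
After time $T$ the process $U$ is a martingale, and so
\[
\E[U_\infty^2]=\E[U_T^2]+\lambda\sigma_Y^2\,\E\int_0^Tq_t^2\,\PP(D>T-t)\dd t\ge\E[U_T^2]+\lambda\sigma_Y^2\alpha_1\|q\|^2 .
\]
Combine the last two displays, using $b^2=\lambda^2\sigma_Y^2k$.
\end{proof}

The criterion in the next lemma is the usual one based on the domain of monotonicity; compare~\cite{MMRT,Ce,LLP2}.

\begin{lemma}\label{criterion}
The second problem in \eqref{K} has a unique minimizer. Let $G^*$ be its gain. The following are equivalent:
(a) $\Kmm=\Kmv$; (b) $G^*\le1$ a.s.; (c) the optimal strategy for \eqref{MV} is optimal for \eqref{MMV}.
\end{lemma}

\begin{proof}
Use \eqref{square} with $U_0=0$ and $\beta=\beta_0$. It bounds the $L^2$-norms of $\sigma'\pi-\phi U$ and $q-gU$ by $C\|G^{\pi,q}\|_{L^2}$. Hence, for $s\le T$,
\[
\E[U_s^2]\le C\,\E\int_0^s(|\pi|^2+q^2)\dd t\le C\,\E[(G^{\pi,q})^2]+C\int_0^s\E[U_t^2]\dd t .
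\]
By Gronwall's inequality, the bounded linear map $(\pi,q)\mapsto G^{\pi,q}$ is bounded below. So the admissible gains form a closed convex cone. The minimizer exists, is unique, and is characterized by
\begin{equation}\label{foc}
\E[(1-G^*)G^{\pi,q}]\le0=\E[(1-G^*)G^*]\qquad\text{for all }(\pi,q)\in\cU .
\end{equation}

Statement (a) implies (b), because $1/\Kmm\le\E[((1-G^*)^+)^2]\le\E[(1-G^*)^2]=1/\Kmv$. If (b) holds, then $\Kmv(1-G^*)$ lies in $\mathcal M$ and has second moment $\Kmv$. Lemma~\ref{reduction} then gives (a) and (c).

If (c) holds and $s=\Kmv/\Kmm$, then $sG^*$ attains the first infimum in \eqref{K}. Differentiating in the scale and using \eqref{foc},
\[
0=\E[(1-sG^*)^+G^*]\ge\E[(1-sG^*)G^*]=(1-s)\E[(G^*)^2].
\]
Since $\Kmv>1$, we have $G^*\ne0$. Thus $s=1$.
\end{proof}

\section{The value of the MMV problem}\label{sec:mmv}

Define
\[
\rho(\beta)=\max\{\beta^2,\ \beta^2/2+\lambda I\}.
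\]
The following estimate holds for the general model of Section~\ref{sec:model}.

\begin{theorem}\label{main}
For every delay law,
\begin{equation}\label{lower}
\log\Kmm\ge\rho(\beta_-)T-1 .
\end{equation}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, $\nu$ and $\eta_r$, such that
\begin{equation}\label{upper}
\log\Kmm\le(1+\varepsilon)\rho(\beta_+)T+C_\varepsilon J\Bigl(1+\log\frac1{\alpha_J}\Bigr)
\end{equation}
for all integers $1\le J\le\lambda T$ with $\alpha_J>0$.
\end{theorem}

\begin{proof}
The lower bound is a Chernoff estimate, of the kind used for static portfolios by Stutzer~\cite{St}. By \eqref{proj} and \eqref{esscher},
\[
\exp(-G^{\bar\pi,z^*})=\mathcal E\Bigl(-\int\bar\phi'\mathrm dW\Bigr)_T\,\LE\,\exp\Bigl(-\frac12\int_0^T|\bar\phi|^2\dd t-\lambda IT\Bigr).
\]
The product of the first two factors is the terminal value of a positive local martingale in the occurrence filtration, starting from one. Since $(x^+)^2\le e^x$, we get $\log\Kmm\ge(\beta_-^2/2+\lambda I)T-1$. Lemma~\ref{mvbounds} gives $\log\Kmm\ge\beta_-^2T$. This proves \eqref{lower}.

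For \eqref{upper} we first choose three constants. For an integer $N\ge2$, let
\[
I_N=\max_{z\ge0}\Bigl\{pz-\Bigl(1-\frac1N\Bigr)\E\Bigl[\Bigl(1+\frac{zY}{2N}\Bigr)^{2N}-1\Bigr]\Bigr\},
\]
with maximizer $z_N$. The expression in braces is at most $pz-\sigma_Y^2z^2/8$, so the $z_N$ are bounded. Locally uniform convergence then gives $I_N\to I$. Fix $N$ such that
\[
I_N\le(1+\varepsilon)I,\qquad \frac{2N}{2N-1}\le1+\varepsilon,\qquad z_N\bar y<2N,
\]
and set
\[
M=\max\Bigl\{1,\frac{4N}{\varepsilon I}\Bigr\},\qquad \kappa=\Bigl\lceil\frac{32M^2p^2}{\sigma_Y^2}\Bigr\rceil .
\]
The constants $N$, $M$ and $\kappa$ depend only on $\varepsilon$, $\nu$ and $\eta_r$.

Put $h=T/J\ge1/\lambda$, $\alpha=\alpha_J/N$ and $r=(1+\varepsilon)\rho(\beta_+)$. Fix $(\pi,q)\in\cU$ and define
\[
V_j=1-\int_0^{jh}\pi'\sigma(\phi\dd t+\mathrm dW)-\lambda p\int_0^{jh}q_t\dd t+\sum_{t_i\le jh}q_{t_i}Y_i .
\]
Then $V_0=1$ and $V_J=1-G^{\pi,q}$. It is enough to prove that
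\begin{equation}\label{step}
\E[(V_{j+1}^+)^2]\ge\frac{\alpha^\kappa}{2e\,\kappa!}\,e^{-rh}\,\E[(V_j^+)^2],\qquad 0\le j<J,
\end{equation}
because multiplying these inequalities gives \eqref{upper}.

Fix $j$. On an extension of the space, declare each claim with $t_i\in(jh,(j+1)h]$ and $D_i>h$ to be \emph{hidden}, independently and with probability $1/N$. Call the other claims of this interval \emph{visible}. The two groups form independent Poisson measures, with rates $\alpha\lambda$ and $(1-\alpha)\lambda$ and size law $\nu$.

For $t\in[jh,(j+1)h]$, let $\mathcal G_t$ be generated by $W$ up to $t$, all claims that occur by $jh$, and the visible claims that occur by $t$. No hidden claim is reported by $(j+1)h$, so $\F_t\subseteq\mathcal G_t$. The hidden claims are independent of $\mathcal G_{(j+1)h}$. We now shift time so that the interval is $[0,h]$. Let
\[
\hat V_t=V_j-\int_0^t\pi'\sigma(\phi\dd s+\mathrm dW)-\lambda p\int_0^tq_s\dd s+\sum_{\text{visible},\ t_i\le t}q_{t_i}Y_i,
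\qquad S=\sum_{\text{hidden}}q_{t_i}Y_i ,
\]
so that $V_{j+1}=\hat V_h+S$. Define a smoothed high-water mark of the exposure by
\begin{equation}\label{L}
\dot L_t=\lambda\,(pq_t-L_t/M)^+,\qquad L_0=0 .
\end{equation}
Finally, for $v\in\R$ and $l>0$, put
\[
F(v,l)=l^2f\Bigl(2+\frac vl\Bigr),\qquad
f(z)=\begin{cases}(z^+)^{2N},&z\le1,\\ (1+N(z-1))^2,&z\ge1.\end{cases}
\]
The function $f$ is convex and nondecreasing, and its derivative is Lipschitz. We obtain \eqref{step} from three claims.

\medskip\noindent
\textbf{Claim 1.} We have
\begin{gather}
F_l\ge F_v\ge0,\qquad N^2(v^+)^2\le F(v,l)\le N^2((v+2l)^+)^2,\label{F1}\\
f'(z)\le4Nf(z)\qquad\text{for }z\ge\tfrac12,\label{F2}\\
(1-\alpha)\,\E[f(z+xY)-f(z)]-pxf'(z)\ge-I_Nf(z)\qquad\text{for }z\le\tfrac12,\ x\ge0.\label{F3}
\end{gather}

With $z=2+v/l$, we have $F_v=lf'(z)$ and $F_l-F_v=l[2f(z)+(1-z)f'(z)]$. The bracket is nonnegative for $z\le1$, and equals $2(1+N(z-1))$ for $z\ge1$. Also $f(z)\le N^2(z^+)^2$, and $F(v,l)=(l+N(l+v))^2$ for $v\ge0$. This gives \eqref{F1}. Inequality \eqref{F2} follows by differentiation.

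In \eqref{F3} we may replace $1-\alpha$ by the smaller number $1-1/N$. The case $z\le0$ is clear. For $0<z\le\frac12$, write $x=\zeta z/(2N)$. The left-hand side divided by $f(z)$ is a convex function of $\zeta\ge0$. When $\zeta\bar y\le2N$ we have $z+xY\le1$, and this function equals
\[
\Bigl(1-\frac1N\Bigr)\E\Bigl[\Bigl(1+\frac{\zeta Y}{2N}\Bigr)^{2N}-1\Bigr]-p\zeta .
\]
Since $z_N\bar y<2N$, it has a local minimum $-I_N$ at $\zeta=z_N$. By convexity this minimum is global.

\medskip\noindent
\textbf{Claim 2.} We have $\E[((\hat V_h+2L_h)^+)^2]\ge e^{-rh}\,\E[(V_j^+)^2]$.

First start \eqref{L} from $L_0=l_0>0$, and put $Z=2+\hat V/L$. It\^o's formula holds for functions with an absolutely continuous derivative~\cite[Theorem~IV.71]{Pr}, so it applies to $f(Z)$. We take $f''(1)=2N^2$. In the filtration $(\mathcal G_t)$, the drift of $F(\hat V,L)=L^2f(Z)$ is $a_1+a_2$, where
\begin{align*}
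a_1&=-Lf'(Z)\,\pi'\sigma\phi+\tfrac12f''(Z)|\sigma'\pi|^2,\\
a_2&=F_l\dot L-\lambda pqF_v+\lambda(1-\alpha)L^2\int\bigl[f(Z+qy/L)-f(Z)\bigr]\nu(\mathrm dy).
\end{align*}
By \eqref{proj}, $\pi'\sigma\phi\le\beta_+|\sigma'\pi|$. Minimizing over $|\sigma'\pi|$ gives
\[
a_1\ge-\frac N{2N-1}\beta_+^2F\quad\text{if }Z<1,\qquad a_1\ge-\beta_+^2F\quad\text{for all }Z.
\]
If $Z\le\frac12$, then $F_l\dot L\ge0$ and \eqref{F3} yield $a_2\ge-\lambda I_NF$. Hence
\[
a_1+a_2\ge-(1+\varepsilon)(\beta_+^2/2+\lambda I)F\ge-rF .
\]
If $Z>\frac12$, drop the nonnegative integral in $a_2$. By \eqref{F1}, \eqref{L} and \eqref{F2},
\[
a_2\ge F_v(\dot L-\lambda pq)\ge-\frac\lambda ML^2f'(Z)\ge-\frac{4N\lambda}MF\ge-\varepsilon\lambda IF .
\]
So again $a_1+a_2\ge-(\beta_+^2+\varepsilon\lambda I)F\ge-rF$.

Thus $e^{rt}F(\hat V_t,L_t)$ is a local submartingale. It is dominated by the integrable variable $C(\sup_t\hat V_t^2+L_h^2)$, so it is a submartingale. The two bounds on $F$ in \eqref{F1} give the claim for $L_0=l_0$. The solutions of \eqref{L} from $l_0$ and from $0$ differ by at most $l_0$, so we may let $l_0\downarrow0$.

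\medskip\noindent
\textbf{Claim 3.} We have $\displaystyle\E[(V_{j+1}^+)^2\mid\mathcal G_h]\ge\frac{\alpha^\kappa}{2e\,\kappa!}\,((\hat V_h+2L_h)^+)^2$.

Given $\mathcal G_h$, the path $q$ and the numbers $v=\hat V_h$ and $l=L_h$ are fixed, and the hidden claims keep their Poisson law. Since $S\ge0$, we may assume that $l>0$ and $d:=v+2l>0$.

Let $A=\{t\in[0,h]:pq_t\ge l/(2M)\}$. Once $L\ge l/2$, it grows only on $A$, and at rate at most $\lambda pq$. Therefore $\lambda p\int_Aq\dd t\ge l/2$. Choose a Borel set $B\subseteq[0,h]$ of length $1/\lambda$, with $B\subseteq A$ if $A$ has length at least $1/\lambda$, and $B\supseteq A$ otherwise. In both cases
\[
\lambda\int_Bq^2\dd t\ge\Bigl(\lambda\int_Bq\dd t\Bigr)^2\ge\frac{l^2}{4M^2p^2}.
\]

The number of hidden claims in $B$ is Poisson with mean $\alpha\le1$. It equals $\kappa$ with probability at least $\alpha^\kappa/(e\,\kappa!)$. Conditionally on this event, their retained total $S_B\le S$ is a sum of $\kappa$ nonnegative variables, each with second moment $\sigma_Y^2\lambda\int_Bq^2\dd t$. By the choice of $\kappa$, the conditional second moment of $S_B$ is at least $8l^2$.

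For $x,a\ge0$ we have $((x-a)^+)^2\ge x^2/2-a^2$. Hence
\[
((v+S)^+)^2\ge((d+S_B-2l)^+)^2\ge\tfrac12d^2+\tfrac12S_B^2-4l^2 .
\]
The conditional mean of the right-hand side is at least $d^2/2$, which proves the claim.

\medskip
Claims 2 and 3 give \eqref{step}.
\end{proof}

\section{Link to the classical MV problem}\label{sec:link}

\subsection{Exponential separation}

\begin{theorem}\label{large}
Fix $T$, $\nu$, $\eta_r$ and $\beta_0$, and let $\lambda\to\infty$. The market coefficients and the delay law may depend on $\lambda$. Suppose that $\log\PP(D>h)=o(\lambda)$ for some fixed $h>0$. Then
\[
\log\Kmv=o(\lambda),\qquad \log\Kmm=\lambda IT+o(\lambda).
\]
The relative entropy of $\Q^*$ with respect to $\QE$ is $o(\lambda)$. For every bounded Borel function $\psi$,
\begin{equation}\label{lln}
\frac1{\lambda T}\sum_i\psi(Y_i)\longrightarrow\int\psi(y)e^{z^*y}\nu(\mathrm dy)\qquad\text{in $\Q^*$-probability}.
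\end{equation}
In particular, all this holds for every fixed delay law with $\PP(D>0)>0$. For such a law, $\Kmv=O(\lambda^J)$ whenever $\alpha_J>0$.
\end{theorem}

\begin{proof}
Take $J=\lceil T/h\rceil$, so that $\alpha_J\ge\PP(D>h)$. We have $\lambda I\le\rho(\beta_\pm)\le\lambda I+\beta_0^2$. The statements on $\Kmv$ follow from \eqref{mvupper}. The statement on $\Kmm$ follows from Theorem~\ref{main}, on letting first $\lambda\to\infty$ and then $\varepsilon\downarrow0$.

For the entropy we use Csisz\'ar's Pythagorean argument~\cite{Cs}. By \eqref{esscher}, Jensen's inequality and $\Lambda^*\in\mathcal M$,
\[
\mathrm{Ent}(\Q^*|\QE)=\E^{\Q^*}[\log\Lambda^*]-\lambda IT+\E^{\Q^*}[G^{0,z^*}]\le\log\Kmm-\lambda IT=o(\lambda).
\]
Let $A$ be the event that the two sides of \eqref{lln} differ by more than a fixed positive amount. Chernoff's bound for a compound Poisson sum gives $\QE(A)\le e^{-c_1\lambda}$ for some $c_1>0$ and all large $\lambda$. The entropy inequality
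\[
\Q^*(A)\log\frac1{\QE(A)}\le\mathrm{Ent}(\Q^*|\QE)+\log2
\]
then shows that $\Q^*(A)\to0$.
\end{proof}

The hypothesis allows $\PP(D=1)=\lambda^{-2}=1-\PP(D=0)$. In that example, with probability tending to one, no claim is late. Even so, the MMV exponent $I$ is less than half of the exponent $k$ in \eqref{nodelay}, and the MV exponent is zero. The worst case changes too. In the setting of \eqref{nodelay}, the solution in~\cite{SX1} multiplies the claim intensity by $1+\eta_rb_Yy/\sigma_Y^2$, in place of the factor $e^{z^*y}$ in \eqref{lln}.

\begin{theorem}\label{long}
Fix $\lambda$, $\nu$, $H$ and $\eta_r$. Suppose that $|\bar\phi|\equiv\beta$ for a constant $\beta\ge0$, and that $\log\PP(D>T)=o(T)$ as $T\to\infty$. Then
\[
\lim_{T\to\infty}\frac1T\log\Kmv=\beta^2,\qquad
\lim_{T\to\infty}\frac1T\log\Kmm=\max\Bigl\{\beta^2,\ \frac{\beta^2}2+\lambda I\Bigr\}.
\]
\end{theorem}

\begin{proof}
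Take $\beta_-=\beta_+=\beta$. The first limit follows from the lower bound and the second upper bound in Lemma~\ref{mvbounds}. The second follows from Theorem~\ref{main} with $J=1$.
\end{proof}

The proof of \eqref{lower} identifies strategies that, after scaling, attain the MMV rate. If $\lambda I\le\beta^2/2$, the insurer can cede all claims and use the Markowitz feedback in the stocks. If $\lambda I\ge\beta^2/2$, she can use $(\bar\pi,z^*)$, which keeps the retention constant and does not react to her wealth.

\subsection{The exact condition for agreement}\label{sec:exact}

Take $\beta=0$ in \eqref{ric} and write the solution as $P(t)=\hat P(T-t)$. The function $\hat P$ does not depend on $T$. Put $c=\lambda\eta_rb_Y^2/\sigma_Y^2$, and define $w$ by the second equation of the system
\begin{equation}\label{w}
\frac{\mathrm d\hat P}{\mathrm d\tau}=-\lambda k\frac{\hat P(\tau)^2}{\E[\hat P(\tau-D)]},\qquad
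\frac{\mathrm dw}{\mathrm d\tau}=-c\,\frac{\E[\hat P(\tau-D)w(\tau-D)]}{\E[\hat P(\tau-D)]},\qquad \tau>0,
\end{equation}
with $\hat P=w=1$ on $(-\infty,0]$. This equation is linear in $w$, and Picard iteration gives a unique continuous solution. Set
\[
T^*=\inf\{\tau>0:w(\tau)=0\}\in(0,\infty].
\]

\begin{theorem}\label{threshold}
Suppose that $|\bar\phi|\equiv\beta$ is constant and $\PP(D>0)>0$. The problems \eqref{MMV} and \eqref{MV} have the same value if and only if
\[
\beta=0\qquad\text{and}\qquad T\le T^* .
\]
In that case $\Kmm=\Kmv=1/P(0)$, and both problems are solved by
\[
\hat\pi=0,\qquad \hat q_t=\frac{g(t)U_{t-}}{\theta P(0)},
\]
where $U$ solves \eqref{U} under the feedback \eqref{candidate}. Moreover $\Lambda^*=U_\infty/P(0)$. In all other cases the MMV value is strictly larger, and the optimal MV strategy is not optimal for \eqref{MMV}.
\end{theorem}

\begin{proof}
Let $P$ solve \eqref{ric} with parameter $\beta$. We begin with two identities.

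For $(\pi,q)\in\cU$ with process $U$, set
\[
e_1=\sigma'\pi-\bar\phi U,\qquad e_2=q-gU,\qquad \Delta_s=\E[U_\infty|\F_s]-P(s)U_s .
\]
Then $\Delta=0$ on $[T,\infty)$. It\^o's formula, \eqref{proj} and martingale representation give
\begin{equation}\label{Delta}
\mathrm d\Delta_s=P(\phi'e_1+be_2)\dd s+Z_s'\dd W_s+\iint\Theta_s(y,u)\tilde\Gamma(\mathrm ds,\mathrm dy,\mathrm du),\qquad s\le T,
\end{equation}
with square integrable predictable $Z$ and $\Theta$, which we set to zero after $T$. Let $\Xi$ be the predictable projection of $t\mapsto\lambda\iint\Theta_{t+u}(y,u)\,y\,\nu(\mathrm dy)H(\mathrm du)$, and put
\[
A_1=\phi U_-+\frac{\phi\Delta_-+Z}P,\qquad A_2=gU_-+\frac{b\Delta_--\Xi}{\lambda\sigma_Y^2\bar P}.
\]
The martingale $\E[U_\infty|\F_s]=P(s)U_s+\Delta_s$ has integrands $Z-P\sigma'\pi$ and $\Theta_s(y,u)+P(s)q_{s-u}y$. By the It\^o isometry and Fubini's theorem, every $(\tilde\pi,\tilde q)\in\cU$ satisfies
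\begin{equation}\label{grad}
\E[U_\infty G^{\tilde\pi,\tilde q}]=\E\int_0^T\bigl[P\,\tilde\pi'\sigma(A_1-\sigma'\pi)+\lambda\sigma_Y^2\bar P\,\tilde q\,(A_2-q)\bigr]\dd t .
\end{equation}

For the second identity, let $\beta=0$ and $v(t)=P(t)w(T-t)$. By \eqref{w},
\[
\dot v(t)=g(t)\bigl(bv(t)+\lambda b_Y\E[v(t+D)]\bigr)\ \text{ on }[0,T],\qquad v=1\text{ on }[T,\infty).
\]
Under the feedback \eqref{candidate} we have $\pi=0$, so $U$ has finite variation. The product rule and Fubini's theorem give, for $s\in[0,\infty]$,
\begin{equation}\label{path}
v(s)U_s=v(0)+\lambda b_Y\int_0^sq_t\int_{(s-t,\infty)}v(t+u)H(\mathrm du)\dd t+\sum_{t_i+D_i\le s}v(t_i+D_i)q_{t_i}Y_i .
\end{equation}
The integral term vanishes at $s=\infty$.

\medskip\noindent
\emph{Sufficiency.} Let $\beta=0$ and $T\le T^*$. Then $v(0)\ge0$ and $v>0$ on $(0,\infty)$. The linear equation \eqref{U} with feedback \eqref{candidate} has a unique square integrable solution, by Picard iteration.

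Suppose that $\varsigma=\inf\{s:U_s\le0\}\le T$. Then $\varsigma>0$ and $U_\varsigma\le0$, while $q$ is nonnegative and almost everywhere positive on $(0,\varsigma]$. Since $\PP(D>u)>0$ for small $u$, the right-hand side of \eqref{path} is strictly positive at $s=\varsigma$. This is a contradiction. Hence $U>0$ on $[0,T]$, the candidate is admissible, and \eqref{path} gives $U_\infty\ge0$.

For the candidate, $e_1=e_2=0$, so $\Delta$, $Z$ and $\Theta$ vanish. By \eqref{grad}, \eqref{proj} and $\bar\phi=0$,
\[
\E[U_\infty G^{\tilde\pi,\tilde q}]=\E\int_0^TPU\,\tilde\pi'\sigma\phi\dd t\le0,
\]
with equality for the candidate itself. Thus \eqref{foc} holds. By \eqref{square}, $\E[U_\infty^2]=P(0)$. Lemmas~\ref{criterion} and~\ref{reduction} give the stated value, strategy and worst-case density.

\medskip\noindent
\emph{Necessity.} Suppose that the two values agree. Let $(\pi,q)$ be the minimizer in Lemma~\ref{criterion}, so that $U_\infty\ge0$.

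\medskip\noindent
\textbf{Claim 1.} We have $U\ge R\ge0$ on $[0,T]$.

Fix $s\le T$, and let $E_s$ be the event that no claim is reported after $s$. It has positive probability and is independent of $\F_s$. On $E_s$, \eqref{book} gives
\[
0\le U_\infty\le U_s-R_s-\int_s^T\pi'\sigma(\phi\dd t+\mathrm dW).
\]
The process $W$ is still a Brownian motion for the filtration $\F_t\vee\sigma(\gamma)$. Multiply by $\mathcal E(-\int_s^\cdot\phi'\mathrm dW)_T$ and condition on $\F_s\vee\sigma(\gamma)$. This shows that $U_s\ge R_s$ on $E_s$. By independence the inequality holds almost surely, and by right continuity it holds for all $s$ at once.

\medskip\noindent
\textbf{Claim 2.} The minimizer is the feedback \eqref{candidate}.

Define $(\tilde\pi,\tilde q)\in\cU$ by $\sigma'\tilde\pi=\proj_{\sigma'\Pi}A_1$ and $\tilde q=A_2^+$. By \eqref{foc}, \eqref{grad} and the variational inequality for projections,
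\[
0\ge\E[U_\infty(G^{\tilde\pi,\tilde q}-G^{\pi,q})]\ge\E\int_0^T\bigl[P|\sigma'(\tilde\pi-\pi)|^2+\lambda\sigma_Y^2\bar P(\tilde q-q)^2\bigr]\dd t .
\]
So $(\pi,q)=(\tilde\pi,\tilde q)$. By Claim 1, $\proj_{\sigma'\Pi}(\phi U)=\bar\phi U$ and $(gU)^+=gU$. Projections are $1$-Lipschitz, and therefore
\begin{equation}\label{lip}
|e_1|^2+e_2^2\le C(\Delta^2+|Z|^2+\Xi^2)\qquad\text{a.e.}
\end{equation}

We now argue as in the uniqueness proof for anticipated backward equations~\cite{PY}. Let
\[
\Phi(t)=\E\int_t^T(|e_1|^2+e_2^2)\dd s,\qquad t_0=\min\{t\in[0,T]:\Phi(t)=0\}.
\]
For $t<t_0$, integrate \eqref{Delta} over $(t,T]$. The drift vanishes after $t_0$, so orthogonality gives
\[
\E[\Delta_t^2]+\E\int_t^T\bigl(|Z_s|^2+\|\Theta_s\|^2\bigr)\dd s\le C(t_0-t)\Phi(t),
\]
where $\|\Theta_s\|^2=\lambda\iint\Theta_s(y,u)^2\mathbf 1_{\{u<s\}}\nu(\mathrm dy)H(\mathrm du)$. Also $\Delta=0$ after $t_0$. By the Cauchy--Schwarz inequality and Fubini's theorem,
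\[
\E\int_t^T\Xi_s^2\dd s\le\lambda\sigma_Y^2\,\E\int_t^T\|\Theta_s\|^2\dd s .
\]
Now \eqref{lip} yields $\Phi(t)\le C(t_0-t)\Phi(t)$. If $t_0>0$, this forces $\Phi(t)=0$ for some $t<t_0$, a contradiction. Hence $e_1=e_2=0$.

\medskip\noindent
\textbf{Claim 3.} We have $U>0$ on $[0,T]$, and $\beta=0$.

At a first zero $\varsigma\le T$ of $U$, we would have $R_\varsigma=\lambda b_Y\int_0^\varsigma g(t)U_t\,\PP(D>\varsigma-t)\dd t>0$. This contradicts Claim 1, so $U>0$.

Suppose that $\beta>0$. Choose $\delta\in(0,T]$ with $\PP(D>\delta)>0$. Then
\[
R_\delta\ge\xi:=\lambda b_Y\,\PP(D>\delta)\int_0^{\delta/2}gU\dd t>0,
\]
and $\xi$ is $\F_{\delta/2}$-measurable. The process $B=\beta^{-1}\int\bar\phi'\mathrm dW$ is an $\mathbb F$-Brownian motion. Therefore $\F_{\delta/2}$, the increment $B_\delta-B_{\delta/2}$, and the restriction of $\Gamma$ to $(\delta/2,\delta]$ are independent.

Between reports, $\mathrm dU+\beta U\dd B$ is a nonpositive drift. If no claim is reported in $(\delta/2,\delta]$, it follows that
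\[
U_\delta\le U_{\delta/2}\exp\bigl(-\beta(B_\delta-B_{\delta/2})\bigr).
\]
Hence $U_\delta<\xi\le R_\delta$ with positive probability, which again contradicts Claim 1.

\medskip\noindent
\textbf{Claim 4.} We have $T\le T^*$.

Otherwise $s_0=T-T^*>0$, with $v(s_0)=0$ and $v>0$ on $(s_0,\infty)$. Consider the event that there are no claims, which has positive probability. By Claim 3, the integral in \eqref{path} is strictly positive at $s=s_0$. Thus $v(0)<0$. Taking $s=\infty$ gives $U_\infty=v(0)<0$ on this event, a contradiction.

\medskip
This proves necessity. The last assertion of the theorem follows from Lemma~\ref{criterion}.
\end{proof}

It remains to decide when $T^*$ is infinite. Parts (i) and (ii) below adapt the classical $1/e$ argument for oscillation of delay equations; see Gy\H{o}ri and Ladas~\cite{GL}.

\begin{corollary}\label{cor}
Suppose that $\bar\phi=0$ and $\PP(D>0)>0$.
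\begin{enumerate}
\item[(i)] If the two values agree for all $T$, then $c\,\E[e^{zD}]\le z$ for some $z>0$. In particular, $c\,\E[D]\le1/e$.
\item[(ii)] If $D$ equals a constant $\delta$, they agree for all $T$ if and only if $c\delta\le1/e$.
\item[(iii)] If $D$ is exponential with mean $\delta$, they agree for all $T$ if and only if $4c\delta(1+\lambda k\delta)\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $z(\tau)=-\dot w(\tau)/w(\tau)$ on $[0,T^*)$, and $z=0$ on $(-\infty,0)$.

(i) Let $T^*=\infty$. Both $\hat P(\tau-u)$ and $w(\tau-u)$ are nondecreasing in $u$. Chebyshev's association inequality gives $-\dot w(\tau)\ge c\,\E[w(\tau-D)]$, that is,
\begin{equation}\label{osc}
z(\tau)\ge c\,\E\Bigl[\exp\int_{\tau-D}^\tau z(s)\dd s\Bigr].
\end{equation}
Choose $\delta>0$ with $\PP(D\ge2\delta)>0$. For $\tau\ge0$,
\[
w(\tau)\ge w(\tau)-w(\tau+\delta)\ge c\delta\,\PP(D\ge2\delta)\,w(\tau-\delta).
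\]
So $\int_{\tau-\delta}^\tau z\dd s$ is bounded, and $z_*=\liminf_{\tau\to\infty}z(\tau)$ lies in $[c,\infty)$. Fatou's lemma in \eqref{osc} gives $z_*\ge c\,\E[e^{z_*D}]\ge c\,e\,z_*\E[D]$.

(ii) Necessity follows from (i). Let $c\delta\le1/e$. Here \eqref{osc} is an equality, and $z(0)=c<1/\delta$. At a first time with $z(\tau)=1/\delta$, it would give $z(\tau)<ce\le1/\delta$. Hence $z<1/\delta$ throughout, and $w$ has no zero.

(iii) Let $A(\tau)=\E[\hat P(\tau-D)]/\hat P(\tau)$ and $B=z/c$. For a bounded continuous function $\psi$, the average $\bar\psi(\tau)=\E[\psi(\tau-D)]$ satisfies $\delta\,\mathrm d\bar\psi/\mathrm d\tau=\psi-\bar\psi$. Applying this to $\hat P$ and $\hat Pw$ in \eqref{w}, we obtain
\[
\dot A=\frac{1-A}\delta+\lambda k,\qquad \dot B=cB^2-\frac{B-1}{\delta A},\qquad A(0)=B(0)=1 .
\]
Thus $A$ increases strictly to $1+\lambda k\delta$, we have $B\ge1$, and $T^*$ is the explosion time of $B$. If $4c\delta(1+\lambda k\delta)\le1$, then $\dot B<0$ whenever $B=2$, so $B$ stays below $2$. Otherwise, $B-1\le B^2/4$ gives $\dot B\ge(c-1/(4\delta A))B^2$. The coefficient has a positive limit, so $B$ explodes.
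\end{proof}

The number $\lambda\E[D]$ is the mean number of unreported claims in steady state. If $\eta_r=0.2$ and $b_Y^2/\sigma_Y^2=1/2$, part (i) shows that agreement for all horizons requires this number to be at most $10/e$, which is less than four.

Part (ii) also shows that Theorem~\ref{long} needs some condition on the tail of $D$. For $\bar\phi=0$ and a constant delay $\delta\le1/(ec)$, the common constant $K(T)=1/\hat P(T)$ solves $\dot K(T)=\lambda kK(T-\delta)$, and so grows exponentially.

\section{Concluding remarks}\label{sec:end}

The agreement of the MMV and MV criteria in the Cram\'er--Lundberg model depends on immediate reporting as well as on the sign of the jumps. When $|\bar\phi|$ is constant, we found exactly when it survives a reporting delay. We also determined the exponential growth rates of both optimal gains in two regimes: large portfolios with bounded random coefficients, and long horizons with constant $|\bar\phi|$ and a delay tail heavier than every exponential. These rates are governed by rare events and refer to the model with unbounded retention.

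Outside the region of agreement, we give MMV strategies that are optimal on the logarithmic scale in those two regimes, but no exact optimizer. The long-run rates for light-tailed delays outside that region remain open. So does the exact condition for agreement when $|\bar\phi|$ is random.

\end{document}
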